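\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tX}{\tilde{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\bf Sharp asymptotics for slow finite convergence of the moment-SOS hierarchy on a fixed convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize $y-\varepsilon x$ on a fixed planar convex set due to Netzer, Plaumann and Schweighofer, whose preordering is saturated. We prove that the order of finite convergence of the moment-SOS hierarchy is asymptotic to a constant times $\varepsilon^{-1/2}$, and that no description of the set by finitely many polynomial inequalities gives a smaller constant. The relaxations of order $d$ built on the preordering are at Hausdorff distance $\Theta(d^{-3})$ from the set. For saturated quadratic modules, we obtain the asymptotic order near any non-exposed extreme point of a planar convex body, provided that the curve carrying the adjacent curved arc is nonsingular at that point. The constant is the product of a geometric factor and the value of an extremal problem for entire functions, which we bound but do not evaluate.
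\end{abstract}

\section{Introduction}

The moment-SOS (sum of squares) hierarchy \cite{l01} bounds the value of a polynomial optimization problem (POP) from below by semidefinite programs indexed by a relaxation order. A relaxation is \emph{exact} if it returns the value of the POP, and the first order at which this happens is the \emph{order of finite convergence}. Under the Archimedean condition, this order is finite whenever the classical optimality conditions hold at all minimizers \cite{nie14}.

Much less is known about its size. Henrion, Le Franc and Magron \cite{hlm} gave a univariate POP whose constraints depend on a parameter $\varepsilon$ and whose order grows like $\log(1/\varepsilon)$. They observed that the order can also be unbounded on a \emph{fixed} set with a \emph{saturated} quadratic module, where every objective has finite convergence, and that this takes two variables. They proposed a quantitative study of this case and, crediting a referee, named \cite[Example 3.7]{nps} as a candidate. The known arguments for that example \cite{nps,gn11} show that the order is unbounded, without a rate.

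Recent work does not supply this rate. The sharp degree bounds of \cite{bgh,zg26}, like the analysis of Stengle's example \cite{st96,h25}, concern strictly positive polynomials. Huang \cite{huang} bounds the order of finite convergence under the classical optimality conditions, but on the example below his bound exceeds every power of $1/\varepsilon$. Baldi and Ko\v{c}vara \cite{bk26} conjecture power laws for several families on the basis of high-precision computations. They cite \cite{hlm} as the only quantitative study known to them of an example with zeros.

This note settles the proposed example, namely
\begin{equation}\label{pop}
\begin{array}{rl}
\min_{(x,y)\in\R^2} & y-\varepsilon x\\
\mathrm{s.t.} & y-x^3\ge0,\quad y\ge0,\quad 1+x\ge0,\quad 1-y\ge0,
\end{array}
\end{equation}
as $\varepsilon>0$ tends to zero. The results are the following.
\begin{itemize}
\item The order of finite convergence of \eqref{pop} is asymptotic to $c\,\varepsilon^{-1/2}$, and no other finite description of the feasible set lowers $c$ (Corollary~\ref{cor}).
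\item This is a case of a general law at non-exposed points of planar convex bodies where the adjacent curve is nonsingular. The lower bound holds for every description, and every saturated description attains it (Theorem~\ref{th:main}).
\item The relaxations built on the preordering of \eqref{pop} approach the feasible set at the rate $\Theta(d^{-3})$. If $x^3$ is replaced with $x^m$ for odd $m\ge3$, the rate is $\Theta(d^{-m})$ (Theorem~\ref{th:haus}).
\end{itemize}
The order is linear in the bit size of the data in \cite{hlm}. Here it is exponential, although the objective is linear, the set is fixed and convex, and the quadratic module can be taken saturated.

\section{POP design}

\subsection{Line and cubic}\label{sec:cubic}

For a finite set $S\subset\R[x,y]\setminus\{0\}$, let $K(S)$ be the set where all $q\in S$ are nonnegative, and let
\[
\cM(S)_n=\Big\{\sum_{q\in S\cup\{1\}}\sigma_qq:\ \sigma_q \text{ is SOS},\ \deg(\sigma_qq)\le n\Big\},\qquad \cM(S)=\bigcup_n\cM(S)_n .
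\]
The quadratic module $\cM(S)$ is \emph{Archimedean} if it contains a polynomial $q$ with $\{q\ge0\}$ compact. It then contains all polynomials positive on $K(S)$ \cite{put93}. It is \emph{saturated} if it contains all polynomials nonnegative on $K(S)$. The \emph{preordering} of $S$ is the module generated by the products of elements of $S$, and it is Archimedean when $K(S)$ is compact \cite{sch91}. If $K(S)$ has interior points, then $\cM(S)_n$ is closed \cite[Lemma 4.1.4]{mar08}. The relaxation of order $d$ is then exact for an objective $f$ if and only if $f-\min_{K(S)} f\in\cM(S)_{2d}$.

We often use two classical facts on univariate polynomials. A polynomial nonnegative on $\R$ is SOS. A polynomial of degree $n$ nonnegative on $[-r,r]$ equals $\sigma_0+(r^2-t^2)\sigma_1$, with $\sigma_0,\sigma_1$ SOS and both terms of degree at most $n+1$.

Write $\varepsilon=3a^2$ with $0<a<1$. The polynomial
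\[
y-3a^2x+2a^3=(y-x^3)+(x-a)^2(x+2a)
\]
is nonnegative on the feasible set of \eqref{pop}, as the left side shows for $x\le0$ and the right side for $x\ge0$. Hence $(a,a^3)$ is the unique minimizer. Only one constraint is active there, its multiplier is $1$, and the second order sufficient condition holds. The module of \eqref{pop} is Archimedean, since it contains
\[
(1-x^3)+(x-1)^2(1+x)=2-x-x^2,\qquad y^2(1-y)+(1-y)^2y=y-y^2 .
\]
Its preordering is saturated, by results of Scheiderer; see \cite[Example 3.7]{nps}. Our proofs do not use this last fact.

\subsection{Non-exposed points}

As $a\to0$ the minimizer tends to the origin, an extreme point that is not exposed. We work in the following more general setting.

\medskip\noindent{\bf Assumption (A).} {\it The set $K\subset[-1,1]\times[0,1]$ is compact and convex, and $(x,y)\in K$ implies $(0,y)\in K$. Near the origin,
\[
K=\{y\ge0,\ y\ge\varphi(x)\},\qquad \varphi(x)=x^m+O(x^{m+1}),\qquad m\ge3\text{ odd}.
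\]
Here $y=\varphi(x)$ solves $h(x,y)=0$ for a polynomial $h$ that is nonnegative on $K$ and satisfies $\partial_yh(0,0)>0$.}
\medskip

The sets $K^{(m)}=K(\{y-x^m,\,y,\,1+x,\,1-y\})$ satisfy (A), and $K^{(3)}$ is the feasible set of \eqref{pop}.

Apart from nonsingularity, (A) is only a choice of coordinates. Indeed, let $K(S)$ be a planar convex body with a non-exposed extreme point. At this point a boundary segment meets a curved arc tangentially. The arc lies on an irreducible curve $h=0$, and we assume that $\nabla h\neq0$ at the point. Some $q\in S$ changes sign across the arc, so it contains $h$ to an odd power. Hence no arc of $h=0$ lies in the interior of $K(S)$. It follows that $h$ has constant sign on $K(S)$ and that the order of contact $m$ is odd. A shear moves a highest point onto the $y$-axis, and rescaling the two axes gives (A).

For small $a>0$, the tangent
\[
\ell_a=y-\varphi(a)-\varphi'(a)(x-a)
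\]
has minimum $0$ on $K$. For a finite set $S$ of polynomials nonnegative on $K$, put
\[
d_S(a)=\inf\{d\in\mathbb N:\ \ell_a\in\cM(S)_{2d}\}.
\]
The inequalities $\ell_a\ge0$ also show that $y-\gamma x^m\ge0$ on $K$ for some $\gamma>0$.

\subsection{Two constants}

The first constant depends on the global shape of $K$. For $r\ge0$ and $p\in K$, consider the ellipse
\[
\mathcal E(r,p):\quad \theta\mapsto(r\sin\theta,0)+\tfrac12(1-\cos\theta)\,p .
\]
Let $\alpha=\alpha(K)$ be the largest $r$ such that $\mathcal E(r,p)\subset K$ for some $p$. This is the inscribed ellipse constant of Sarantopoulos \cite{sar91}, see also \cite{blmr}, taken here at a boundary point. It is positive, because $K$ contains a small disk through the origin. If $L$ is affine and nonnegative on $K$, then minimizing over $\theta$ gives
\begin{equation}\label{crit}
L\ge0\text{ on }\mathcal E(r,p)\iff r^2(\partial_xL)^2\le L(0)L(p).
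\end{equation}

\begin{lemma}\label{le:alpha}
$\displaystyle\alpha(K^{(3)})^2=\min_{0<a\le1}\frac{2(1+3a^2+2a^3)}{3a(3+2a)}\approx0.662$.
\end{lemma}
\begin{proof}
The set is cut out by $y$, $1-y$, $1+x$ and the $\ell_a$ with $0<a\le1$. For these functions, \eqref{crit} reads $p_2\le1$, $r^2\le1+p_1$ and $9ar^2\le2(p_2-3a^2p_1+2a^3)$. The best choice is $p=(r^2-1,1)$, which gives the formula.
\end{proof}

The second constant depends only on $m$. Call an entire function $s$ \emph{admissible} if it is real on $\R$ and
\begin{equation}\label{adm}
0\le s(X)\le1,\qquad X^ms(X)\ge mX-m+1\qquad\text{for all }X\in\R .
\end{equation}
Let $\tau_m$ be the infimum of the exponential types $\limsup_{|X|\to\infty}|X|^{-1}\log|s(X)|$, $X\in\C$, of admissible functions. We show after Proposition~\ref{pr:explicit} that every $\tau_m$ is finite.

\begin{lemma}\label{le:tau}
One has $\tau_m>0.43$ for all odd $m\ge3$, and $\tau_3\le2$.
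\end{lemma}
\begin{proof}
Let $s$ be admissible of type $\tau$. Then $s(1)=1$ and $s(-4)\le(5m-1)4^{-m}\le7/32$. The function $f=2s-1$ is real and bounded by $1$ on $\R$, so $f'^2+\tau^2f^2\le\tau^2$ \cite[\S11.4]{boas}. Hence $5\tau\ge\arccos(-9/16)>2.16$.

For $m=3$, let $\sinc t=(\sin t)/t$ and
\[
W=\Big(\frac{\sinc((X-1)/2)}{\sinc(i\sqrt3/2)}\Big)^4,\qquad s=\frac{3+(X-1)^2W}{3+(X-1)^2}.
\]
Then $s$ is entire of type $2$, and $0\le W\le\min(1,8|X-1|^{-3})$ on $\R$. Thus $0\le s\le1$ and $X^3s-3X+2=(X-1)^2(8+X^3W)/(3+(X-1)^2)\ge0$.
\end{proof}

\section{Analysis}

We can now state the asymptotic law.

\begin{theorem}\label{th:main}
Let $K$ satisfy {\rm(A)}, and let $S$ be any finite set of polynomials nonnegative on $K$. Then
\[
\liminf_{a\to0^+}\ a\,d_S(a)\ \ge\ \tfrac12\tau_m\alpha .
\]
Suppose in addition that $K(S)=K$ and that $\cM(S)$ is Archimedean and contains $y$, $h$ and $y-\gamma x^m$ for some $\gamma>0$. This holds for every saturated description of $K$. Then
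\[
\lim_{a\to0^+}\ a\,d_S(a)\ =\ \tfrac12\tau_m\alpha\ \in(0,\infty).
\]
\end{theorem}

By Section~\ref{sec:cubic} and Lemmas~\ref{le:alpha} and \ref{le:tau}, it has the following consequence.

\begin{corollary}\label{cor}
The order of finite convergence of \eqref{pop}, for its quadratic module as well as for its preordering, is
\[
\big(\tfrac{\sqrt3}{2}\,\alpha\,\tau_3+o(1)\big)\,\varepsilon^{-1/2},\qquad \tfrac{\sqrt3}{2}\,\alpha\approx0.705,\qquad 0.43<\tau_3\le2 .
\]
For any other description of the feasible set by finitely many polynomial inequalities, this expression is a lower bound, with $o(1)$ depending on the description.
\end{corollary}

Let $R_d(S)$ be the set of points at which all affine elements of $\cM(S)_{2d}$ are nonnegative. It is the closure of the projection of the moment relaxation of order $d$ on the first degree moments. We write $\dist$ for the Hausdorff distance.

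\begin{theorem}\label{th:haus}
Let $K$ satisfy {\rm(A)}, and let $S$ be any finite set of polynomials nonnegative on $K$. Then $\liminf_{d\to\infty}d^m\dist(R_d(S),K)>0$. If $K=K^{(m)}$ and $\cM(S)$ contains the preordering of its four constraints, then $\dist(R_d(S),K)=\Theta(d^{-m})$.
\end{theorem}

The two parts of Theorem~\ref{th:main} come from Propositions~\ref{pr:lower} and \ref{pr:upper}. Theorem~\ref{th:haus} is proved in Section~\ref{sec:univ}.

The idea is as follows. Put $X=x/a$. When $\varphi=x^m$, every function $s$ satisfies
\begin{equation}\label{model}
\ell_a=s(X)\,(y-x^m)+(1-s(X))\,y+a^m\big(X^ms(X)-mX+m-1\big),
\end{equation}
and \eqref{adm} says that the three coefficients are nonnegative. The multiplier $s$ must drop from $1$ to a small value over a distance of order $a$, which costs a degree of order $1/a$. We show that every sequence of certificates of degree $O(1/a)$ yields such an $s$ in the limit, and conversely. The passage between polynomials and entire functions of exponential type goes back to Bernstein.

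Below, $c$, $C$ and $N$ denote positive constants independent of $a$, with $N$ an integer. They may change from line to line. We write $O(a^\infty)$ for a quantity that is $O(a^N)$ for every $N$. Let $T_k$ be the Chebyshev polynomial of degree $k$. For odd $k$, the even polynomial
\[
\Phi_k(t)=\frac{T_k(t)}{T_k'(0)\,t}=\frac{\sin(k\arcsin t)}{kt}
\]
has degree $k-1$, and its coefficients alternate in sign. It satisfies
\begin{equation}\label{Phi}
|\Phi_k(t)|\le\min\Big(1,\frac1{k|t|}\Big)\ \text{ on }[-1,1],\qquad \Phi_k(it)\ge1+\frac{k^2-1}{6}\,t^2\ \text{ on }\R .
\end{equation}

\subsection{Lower bound}

\begin{proposition}\label{pr:lower}
Let $K$ satisfy {\rm(A)}, and let $S$ be a finite set of polynomials nonnegative on $K$. Suppose that $\ell_a+\delta_a\in\cM(S)_{n_a}$ along a sequence $a\to0^+$, with $\delta_a=o(a^m)$ and $an_a\to\lambda<\infty$. Then there is an admissible function of type at most $\lambda/\alpha$. In particular $\lambda\ge\tau_m\alpha$.
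\end{proposition}

\begin{proof}
Write $\ell_a+\delta_a=\sum_jP_j$, where $P_j=\sigma_jq_j$ and $q_j$ runs over $S\cup\{1\}$. Since $m\ge3$, we have $0\le P_j\le y+Ca^2$ on $K$.

\emph{Step 1: the scale $y\sim a^2$.}
Lundin's formula for the extremal function of the real ball \cite[\S5.4]{kli91} gives the following bound. If $P$ has degree at most $n$ and $|P|\le1$ on the real unit disk, then for $(u,v)\in\C^2$,
\begin{equation}\label{lundin}
\log|P(u,v)|\le\frac n2\operatorname{arccosh}\big(|u|^2+|v|^2+|u^2+v^2-1|\big)\le n\sqrt{|u|^2+|1-v^2|}.
\end{equation}
The second inequality uses $\operatorname{arccosh}(1+2t^2)\le2t$ for $t\ge0$.

Let $\mathcal E(\alpha,p)\subset K$. Then $p_2>0$, because $K$ contains no point $(x,0)$ with $x>0$. The map $(u,v)\mapsto(\alpha u,0)+\frac12(1-v)p$ sends the unit disk into $K$. For bounded complex $X$ and $Y$, the preimage of $(aX,a^2Y)$ is $u=aX/\alpha+O(a^2)$, $v=1-2a^2Y/p_2$.

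Fix $\eta\in(0,1]$ and take odd integers $k\sim\eta/a$. By \eqref{Phi}, the polynomial $a^{-2}P_j\,\Phi_k(\sqrt y)^2$ is bounded on $K$ by a constant $C_\eta$. Its degree is at most $(\lambda+\eta+o(1))/a$. By \eqref{lundin}, its modulus at $(aX,a^2Y)$ is at most
\[
C_\eta\exp\Big((\lambda+\eta)\sqrt{|X|^2/\alpha^2+4|Y|/p_2}+o(1)\Big),
\]
locally uniformly on $\C^2$. Also $\Phi_k(a\sqrt Y)\to\sinc(\eta\sqrt Y)$ locally uniformly, and this limit has no zero in $|Y|\le2$.

By Montel's theorem, along a subsequence each $a^{-2}P_j(aX,a^2Y)$ converges locally uniformly on $\C\times\{|Y|<2\}$ to a holomorphic function $F_j$. Since $\eta$ is arbitrary, Cauchy's estimate shows that
\[
B_j(X):=\partial_YF_j(X,0)
\]
is entire of type at most $\lambda/\alpha$. It is real on $\R$. From $\sum_jF_j=Y$ we get $\sum_jB_j=1$.

\emph{Step 2: the scale $y\sim a^m$.}
Fix a real $X\ne0$. Since $a^{m-2}\to0$, Step 1 gives, for every real $Z$,
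\[
a^{-m}P_j(aX,a^mZ)=a^{-m}P_j(aX,0)+B_j(X)Z+o(1).
\]
The sum over $j$ of the left sides tends to $Z-mX+m-1$. If $Z>\max(0,X^m)$, then $(aX,a^mZ)\in K$ for small $a$, so the left sides are nonnegative and hence bounded. Along a further subsequence, which may depend on $X$, the numbers $a^{-m}P_j(aX,0)$ therefore tend to limits $A_j$. These satisfy
\[
\sum_jA_j=-mX+m-1,\qquad A_j+B_j(X)Z\ge0\quad\text{for }Z>\max(0,X^m).
\]
In particular $B_j(X)\ge0$, and $A_j\ge0$ if $B_j(X)=0$.

\emph{Step 3: signs outside $K$.}
Give $x$ weight $1$ and $y$ weight $m$. The part of lowest weight of $q_j$ has the form $q_j^0(X,Z)=X^{w_j}\pi_j(Z/X^m)$, where $\pi_j$ is a nonzero univariate polynomial. Since $q_j\ge0$ on $K$, we have $q_j^0(1,Z)\ge0$ for $Z>1$ and $q_j^0(-1,Z)\ge0$ for $Z>0$. Thus $\pi_j$ can change sign only at points of $[0,1]$. If it changes sign exactly once, call that point $\kappa_j$. Otherwise put $\kappa_j=0$. The numbers $\kappa_j\in[0,1]$ do not depend on $X$.

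Now $P_jq_j\ge0$ on all of $\R^2$. In the limit, $(A_j+B_j(X)Z)\,q_j^0(X,Z)\ge0$ for all real $Z$. If $B_j(X)>0$, then $q_j^0(X,\cdot)$ changes sign exactly once, at $-A_j/B_j(X)$, and so $A_j=-\kappa_jX^mB_j(X)$. Hence $A_j\ge-\kappa_jX^mB_j(X)$ in all cases.

Put $s=\sum_j\kappa_jB_j$. Summing over $j$ gives $X^ms(X)\ge mX-m+1$, and $0\le s(X)\le\sum_jB_j(X)=1$. By continuity these inequalities also hold at $X=0$, so $s$ is admissible.
\end{proof}

\subsection{Univariate multipliers}\label{sec:univ}

We first solve \eqref{adm} with a rational function. With $X_0=(m-1)/m$, define the polynomials
\[
Q=\frac{X^m-mX+m-1}{(X-1)^2},\qquad E=\frac{Q(X)-Q(X_0)}{X-X_0},\qquad D=m+(X-1)^2E .
\]
The coefficients of $Q=X^{m-2}+2X^{m-3}+\dots+(m-1)$ are positive. The value $E(X)$ is the divided difference of $t^m$ at $X,X_0,1,1$. It is positive on $\R$, because the third derivative of $t^m$ is positive for $t\ne0$. Moreover
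\begin{equation}\label{bezout}
DQ-X^mE=mQ-m(X-X_0)E=mQ(X_0)=:c_m>0 .
\end{equation}
For $m=3$ this reads $(X^2-2X+4)(X+2)-X^3=8$.

If $s=1-(X-1)^2G$, then \eqref{adm} becomes
\begin{equation}\label{admG}
G\ge0,\qquad 1-(X-1)^2G\ge0,\qquad Q-X^mG\ge0 .
\end{equation}
For $G=E/D$ the three left sides are $E/D$, $m/D$ and $c_m/D$, all positive. The next lemma serves to remove denominators. Put $\Lambda=1+X^2$.

\begin{lemma}\label{le:cut}
Let $D_0\in\R[X]$ be positive on $\R$, and let $N\ge1$ and $\eta>0$. There are $c,C>0$ such that for every $a\in(0,1]$ some square $W\in\R[X]$ of degree at most $\eta/a+C$ satisfies
\[
D_0\ \text{divides}\ 1-W,\qquad W\le\min(1-c,\ C\Lambda^{-N})\ \text{ on }|X|\le2/a .
\]
\end{lemma}
\begin{proof}
Let $\xi_j\pm i\zeta_j$ be the roots of $D_0$, listed with multiplicity, and let $r=2+\max_j|\xi_j|$. Given $\eta'>0$, let $k$ be the least odd integer with $k\ge\max(3,\eta'/a)$. The real polynomial
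\[
w_j(X)=\frac{\Phi_k(a(X-\xi_j)/r)}{\Phi_k(ia\zeta_j/r)}
\]
equals $1$ at $\xi_j\pm i\zeta_j$. By \eqref{Phi}, $w_j^2\le\min(1-c,C/\Lambda)$ on $|X|\le2/a$. Take $W=\big(1-\prod_j(1-w_j^{2N})\big)^2$, with $\eta'$ small enough for the degree bound.
\end{proof}

\begin{proposition}\label{pr:explicit}
Let $K=K^{(m)}$, and suppose that $\cM(S)$ contains the preordering of its four constraints. Then $d_S(a)\le C/a$ for all $a\in(0,1]$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{le:cut} with $D_0=D$, $N=m$ and $\eta=1$. For an integer $k$ independent of $a$, we have $|X|^mEW^k\le c_m$ on $|X|\le2/a$. For the polynomial $G=E(1-W^k)/D$, the left sides of \eqref{admG} are
\[
\frac{E(1-W^k)}{D},\qquad\frac{m+(X-1)^2EW^k}{D},\qquad\frac{c_m+X^mEW^k}{D}.
\]
So the three coefficients in \eqref{model} are polynomials in $x$ of degree $O(1/a)$ that are nonnegative on $[-2,2]$. Write each as $\sigma_0+(4-x^2)\sigma_1$. The claim follows, because the preordering contains $4-x^2$ and its products with $y$ and $y-x^m$.
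\end{proof}

Propositions~\ref{pr:lower} and \ref{pr:explicit} together show that $\tau_m<\infty$.

\begin{proof}[Proof of Theorem~\ref{th:haus}]
Suppose that $\delta=\dist(R_d(S),K)$ is $o(d^{-m})$ along a subsequence, and put $a=\tau_m\alpha/(4d)$. For large $d$, the function $\ell_a+2\delta$ is nonnegative on $R_d(S)$. The affine elements of $\cM(S)_{2d}$ form a closed convex cone containing $1$, so $\ell_a+2\delta\in\cM(S)_{2d}$ by Farkas' lemma. This contradicts Proposition~\ref{pr:lower}, with $\lambda=\tau_m\alpha/2$.

For the upper bound, let $d$ be large and $a_0=C/d$, with $C$ from Proposition~\ref{pr:explicit}. A point $(x,y)\in R_d(S)$ satisfies $x\ge-1$, $0\le y\le1$ and $\ell_a(x,y)\ge0$ for $a_0\le a\le1$. Taking $a=1$ gives $x\le1$. If $x\le0$, the point lies in $K$. If $x\ge a_0$, it lies in $K$ too, as $a=x$ shows. Otherwise it is within distance $a_0^m$ of $K$.
\end{proof}

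To reach the sharp constant we need polynomial solutions of \eqref{admG} of nearly optimal degree.

\begin{lemma}\label{le:G}
Let $\tau>\tau_m$. For all small $a$, some polynomial $G$ of degree at most $\tau/a$ satisfies \eqref{admG} on $|X|\le1/a$. On this interval $G\le\Gamma$, where $\Gamma$ depends only on $m$.
\end{lemma}
\begin{proof}
Take an admissible $s$ of type $\tau'$, and $\tau''$ with $\tau'<\tau''<\tau$. Since $s\le1=s(1)$, the function $G_\infty=(1-s)/(X-1)^2$ is entire. It has type $\tau'$, satisfies \eqref{admG}, and is bounded on $\R$. Hence $|G_\infty(X)|\le Ce^{\tau'|\operatorname{Im}X|}$ on $\C$ \cite[\S6.2]{boas}.

Let $G_1$ be the Chebyshev series of $G_\infty$ on $[-1/a,1/a]$, truncated at degree $n=\lceil\tau''/a\rceil$. Bernstein's estimate on the ellipse with parameter $e^t$ \cite[Theorem 8.2]{tre13} bounds $|G_1-G_\infty|$ on this interval by $C_t\exp(\tau'a^{-1}\sinh t-nt)$. For a small fixed $t>0$, this is $O(a^\infty)$.

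Take $W$ from Lemma~\ref{le:cut} with $D_0=D$ and $\eta<\tau-\tau''$, and put
\[
G=(1-W)\,E/D+W\,G_1 .
\]
With $G_\infty$ in place of $G_1$, the left sides of \eqref{admG} would be at least $c/D$, hence at least $ca^{m-1}$, on the interval. This margin absorbs the error $O(a^\infty)$. Finally, $G\le Q/X^m$ on $[\frac12,\frac32]$ and $G\le4$ on the rest of the interval.
\end{proof}

In a quadratic module the multipliers must be nonnegative on the whole line. We arrange this as follows. Let $V$ have degree at most $n$, with $|V|\le C$ on $[-r,r]$, and set
\[
e(X)=2C\,(X/r)^{2\lceil a^{-1/2}\rceil}\,T_{\lceil n/2\rceil}(X/r)^2 .
\]
We call $e$ the \emph{padding square} of $V$. It has degree at most $n+o(1/a)$. Outside $[-r,r]$, Chebyshev's inequality $|V(X)|\le C|T_n(X/r)|$ holds. Hence, for every fixed $\theta<1$,
\begin{equation}\label{pad}
e\ge|V|\ \text{ on }|X|\ge r,\qquad e=O(a^\infty)\ \text{ on }|X|\le\theta r .
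\end{equation}

\subsection{A steep polynomial}

A multiplier that depends only on $x$ cannot exploit the shape of $K$. We therefore replace $x$ with a polynomial that is bounded on $K$ and nearly as steep at the origin as its degree allows. The square root map from a simplex to a sphere, used below, is a standard device in the study of multivariate Bernstein inequalities.

\begin{lemma}\label{le:steep}
Let $K$ satisfy {\rm(A)} and let $\alpha'>\alpha$. There is a nonzero polynomial $t=x\,u(x,y)$ with $|t|<1$ on $K$ and $\deg t\le\alpha'u(0,0)$.
\end{lemma}
\begin{proof}
Fix $r\in(\alpha,\alpha')$. For affine $L$ positive on $K$, put
\[
f_L(p)=r^2(\partial_xL)^2/L(0)-L(p).
\]
No ellipse $\mathcal E(r,p)$ lies in $K$. By \eqref{crit}, at each $p\in K$ some $f_L$ is therefore positive. By compactness finitely many $L$ suffice, and by the minimax theorem a convex combination of these $f_L$ is positive on $K$. Since $f_L$ is positively homogeneous in $L$, we can absorb the weights and rescale. We obtain affine functions $L_i$, positive on $K$, with
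\[
\sum_iL_i<1=r^2\sum_i(\partial_xL_i)^2/L_i(0)\quad\text{on }K .
\]
After adding $1-\sum_iL_i$ to the list, we have $L_1,\dots,L_k$ positive on $K$ with
\[
\sum_iL_i=1,\qquad \beta:=\Big(\sum_i(\partial_xL_i)^2/L_i(0)\Big)^{1/2}\ge1/r .
\]
The map $w=(\sqrt{L_1},\dots,\sqrt{L_k})$ is smooth near $K$ and takes values in the unit sphere. Write $w_0=w(0)$ and $\partial_xw(0)=\frac\beta2v$. Then $v$ is a unit vector orthogonal to $w_0$.

Let $n\equiv1\pmod4$ be large, so that $T_n'(0)=n$, and let $j\sim n^{3/4}$ be odd. Put
\[
P=\sum_{\sigma\in\{\pm1\}^k}\Big(\frac{1+\langle\sigma w,w_0\rangle}2\Big)^j\,T_n(\langle\sigma w,v\rangle),
\]
where $\sigma$ acts by changing the signs of coordinates. The sum is even in each $w_i$, so it is a polynomial in $(x,y)$ of degree at most $(n+j)/2$.

If $\sigma\ne(1,\dots,1)$, then $\sigma w$ stays away from $w_0$ on $K$. The corresponding term and its gradient are thus $O(n^2\theta^j)=o(1)$ on $K$, for some $\theta<1$. From the remaining term we get, on $K$,
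\[
|P|\le1+o(1),\qquad\partial_xP(0,0)=n\beta/2+o(1),\qquad|P(0,y)|\le Cny+o(1).
\]
Consider $t_0=\Phi_j(\sqrt y)^2\,(P(x,y)-P(0,y))$. It is divisible by $x$, has degree at most $n/2+o(n)$, and satisfies $\partial_xt_0(0,0)=n\beta/2+o(1)$. Recall that $(0,y)\in K$ whenever $(x,y)\in K$. By \eqref{Phi}, it follows that $|t_0|\le1+Cn/j^2+o(1)=1+o(1)$ on $K$. As $1/\beta<\alpha'$, a suitable multiple of $t_0$ works for large $n$.
\end{proof}

\subsection{Upper bound}

\begin{proposition}\label{pr:upper}
Under the assumptions of the second part of Theorem~\ref{th:main}, one has $\limsup_{a\to0^+}2a\,d_S(a)\le\tau_m\alpha$.
\end{proposition}

The proof deals with families of polynomials indexed by small $a>0$. We write $P\succeq P'$ if $P-P'\in\cM(S)_n$ with $n$ independent of $a$. We write $P\succeq_\lambda P'$ if this holds with $n\le(\lambda+o(1))/a$. Such inequalities can be added. They can also be multiplied by an SOS polynomial, whose degree is then added to $n$.

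Put $b=\varphi(a)$, and recall that $X=x/a$. Let $\cA$ be the ring of families of polynomials in $X$ and $y$ with bounded degrees and bounded coefficients. Define two ideals of $\cA$ and one SOS polynomial:
\[
I=\big(a^{m/2}(X-1),\ y-b\big),\qquad J=\big(a^{m/2},\ y-b\big),\qquad\rho=a^m(X-1)^2+(y-b)^2 .
\]
Note that $I\subset J$ and $(X-1,\,y-b)\,J\subset I$. We claim that
\begin{equation}\label{dom}
\pm P\preceq C\Lambda^N\quad(P\in\cA),\qquad\pm P\preceq C\Lambda^N\rho\quad(P\in I^2).
\end{equation}
The first bound follows from $\pm2X^iy^j\preceq X^{2i}+y^{2j}\preceq X^{2i}+2$. For the second, use $\pm2P_1P_2\preceq P_1^2+P_2^2$ with $P_1,P_2\in I$, and then
\[
\big(p_1a^{m/2}(X-1)+p_2(y-b)\big)^2\preceq(p_1^2+p_2^2)\rho .
\]
All error terms below will lie in $aI^2$, so they are small compared with $\rho$ for bounded $X$. The first lemma compares $\ell_a$ with the model \eqref{model}.

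\begin{lemma}\label{le:normal}
There is a family $h_a$, of bounded degree and with bounded coefficients in $x$ and $y$, such that $h_a\succeq\frac12(y-b)^2$ and
\begin{equation}\label{normal}
\ell_a-h_a-a^m(X-1)^2Q(X)\in aI^2,\qquad y-h_a-x^m\in aJ^2 .
\end{equation}
\end{lemma}
\begin{proof}
Near the origin $h=(y-\varphi(x))\,\psi$, with $\psi$ analytic and positive. Let $w$ be the Taylor polynomial of degree $m$ of $\psi^{-1/2}$. Then $(w^2h)(0,y)\le y(1+C_1y)$ on $[0,1]$ for some $C_1>0$. Fix an integer $k\ge C_1+1$ and put $H=(1-y/2)^{2k}w^2h\in\cM(S)$. On $[0,1]$ we have $H(0,y)\le y\exp(-y)\le y-0.6\,y^2$. Hence
\[
H(x,0)=-x^m+O(x^{m+1}),\quad\partial_yH(x,0)=1+O(x^m),\quad H(0,y)=y-y^2\chi(y),
\]
where the polynomial $\chi$ is at least $0.6$ on $[0,1]$. In particular $\chi-\frac12\in\cM(S)$.

Let $\omega=1/\partial_yH(a,b)=1+O(a^m)$. The polynomial $R=\ell_a-\omega H$ vanishes at $(a,b)$ together with its gradient. Expand it as
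\[
R=R(x,b)+(y-b)\,\partial_yR(x,b)+(y-b)^2R_2(x,y).
\]
Since $x=aX$ and $b=a^m+O(a^{m+1})$, the three formulas for $H$ give
\[
R(x,b)\in a^m(X-1)^2Q+a^{m+1}\cA,\qquad\partial_yR(x,b)\in a^m\cA,\qquad R_2\in\chi(y)+a\cA .
\]
The first of these polynomials is divisible by $(X-1)^2$ and the second by $X-1$. Division by $X-1$ keeps coefficients bounded. As $m\ge m/2+1$, we conclude that
\[
R\in a^m(X-1)^2Q+\chi(y)(y-b)^2+aI^2 .
\]
This is the first relation in \eqref{normal}, with $h_a=\omega H+\chi(y)(y-b)^2$. The second follows from it and from
\begin{equation}\label{munu}
\ell_a=y-a^m(\mu X-\nu),\qquad\mu=m+O(a),\qquad\nu=m-1+O(a).\qedhere
\end{equation}
\end{proof}

Next we find a certificate of bounded degree, with a denominator and a positive margin.

\begin{lemma}\label{le:denom}
There is a polynomial $D_0\in\R[X]$, positive on $\R$ and independent of $a$, such that $D_0\,\ell_a\succeq\rho$.
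\end{lemma}
\begin{proof}
By \eqref{bezout},
\[
D\big(h_a+a^m(X-1)^2Q\big)=m\,h_a+(X-1)^2E\,(h_a+x^m)+c_ma^m(X-1)^2 .
\]
By \eqref{normal}, up to errors in $aI^2$ we may replace the left side with $D\ell_a$, and $h_a+x^m$ with $y\succeq0$. Then \eqref{dom} gives constants $c_0,C_0,N$ with
\begin{equation}\label{near}
D\,\ell_a\succeq(c_0-C_0a\Lambda^N)\rho .
\end{equation}

A second certificate handles large $X$. Put $k=m/\gamma+2$ and $D_1=X^{m-1}+k$. We have $y\succeq\gamma x^m$ by assumption. We also have $y\succeq y^2/2$, because $2y(2-y)=y^2(2-y)+(2-y)^2y$. With $\mu,\nu$ from \eqref{munu}, it follows that $D_1y\succeq\mu x^m+y^2/2$. Hence
\begin{equation}\label{far}
D_1\ell_a\succeq\tfrac12y^2+a^m\big(\nu X^{m-1}-k(\mu X-\nu)\big)\succeq\tfrac14(y-b)^2+a^m(X^2-C_2)
\end{equation}
for some constant $C_2$.

Choose $\kappa>0$ with $\kappa\Lambda^N(X^2-C_2-1)\ge-c_0/2$ on $\R$. Add $\kappa(X-1)^2\Lambda^N$ times \eqref{far} to \eqref{near}. On the right side, the coefficients of $a^m(X-1)^2$ and $(y-b)^2$ are
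\[
c_0+\Lambda^N\big(\kappa(X^2-C_2)-C_0a\big),\qquad c_0+\Lambda^N\big(\tfrac\kappa4(X-1)^2-C_0a\big).
\]
For small $a$, both are at least $c_0/2$ on $\R$. So we can take $D_0=\frac2{c_0}\big(D+\kappa(X-1)^2\Lambda^ND_1\big)$.
\end{proof}

The last lemma gives a certificate of nearly optimal degree, with no denominator but with a small error.

\begin{lemma}\label{le:approx}
For every $\lambda>\tau_m\alpha$ there are $C,N$ such that $\ell_a+Ca\Lambda^N\rho\succeq_\lambda0$.
\end{lemma}
\begin{proof}
Write $\lambda=\tau\alpha'$ with $\tau>\tau_m$ and $\alpha'>\alpha$. Take $t=xu$ from Lemma~\ref{le:steep}, and $\theta<1$ with $|t|<\theta$ on $K$. Then $\theta^2-t^2\in\cM(S)$. Put
\[
a'=t(a,b)\sim u(0,0)\,a,\qquad\tX=t/a'=X\,u(x,y)/u(a,b).
\]
Then $\tX\in\cA$, and
\begin{equation}\label{tX}
\tX-X\in\big(a(X-1),\ y-b\big),\qquad\tX-1\in(X-1,\ y-b).
\end{equation}
Recall that $\deg t\le\alpha'u(0,0)$. Therefore $P(\tX)\succeq_\lambda0$ for every univariate $P$ of degree at most $\tau/a'+o(1/a)$ that is nonnegative on $[-\theta/a',\theta/a']$.

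Take $G$ from Lemma~\ref{le:G} with $a'$ in place of $a$, and let $e$ be its padding square on $[-1/a',1/a']$. From now on $G$ and $e$ are evaluated at $\tX$. By \eqref{admG} and \eqref{pad}, both $G+e$ and $1-(\tX-1)^2(G-e)$ are SOS. Hence
\begin{align*}
0&\preceq_\lambda\big(1-(\tX-1)^2(G-e)\big)h_a+(\tX-1)^2(G+e)\,y+a^m(\tX-1)^2\big(Q(\tX)-\tX^mG\big)\\
&=h_a+a^m(\tX-1)^2Q(\tX)+(\tX-1)^2\big(G\Delta+e\,(h_a+y)\big),
\end{align*}
where $\Delta=y-h_a-a^m\tX^m$.

We now remove $G$ and $e$. By \eqref{normal} and \eqref{tX}, $\Delta\in aJ^2$. Write $\Delta=a\sum_iP_iP_i'$ with $P_i,P_i'\in J$, and put $\hat\Delta=\frac a2\sum_i(P_i^2+P_i'^2)\in aJ^2$. Both $\hat\Delta$ and $\hat\Delta-\Delta$ are SOS, so
\[
\Gamma\hat\Delta-G\Delta=(\Gamma-G)\hat\Delta+G(\hat\Delta-\Delta)\succeq_\lambda0 .
\]
The Archimedean property gives $h_a+y\preceq C$. Thus $e\,(h_a+y)\preceq_\lambda Ce\preceq_\lambda a^{m+1}$ by \eqref{pad}. Altogether,
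\[
0\preceq_\lambda h_a+a^m(\tX-1)^2Q(\tX)+(\tX-1)^2(\Gamma\hat\Delta+a^{m+1}).
\]
The last term lies in $aI^2$ by \eqref{tX}. The difference $(\tX-1)^2Q(\tX)-(X-1)^2Q(X)$ is $\tX-X$ times an element of $(X-1,\tX-1)$. By \eqref{tX}, its product with $a^m$ also lies in $aI^2$. So by \eqref{normal} the right side belongs to $\ell_a+aI^2$, and \eqref{dom} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:upper}]
We combine the two certificates so that the margin of one absorbs the error of the other. Fix $\lambda>\tau_m\alpha$ and $\eta>0$. Take $D_0$ from Lemma~\ref{le:denom} and $C,N$ from Lemma~\ref{le:approx}. Apply Lemma~\ref{le:cut} to $D_0$ with exponent $N+\deg D_0$, and put $V=(1-W)/D_0$. On $|X|\le2/a$ the polynomial $V$ is uniformly bounded, and
\begin{equation}\label{VW}
V\ge c\Lambda^{-\deg D_0},\qquad\Lambda^NW\le C'V .
\end{equation}
Let $e$ be the padding square of $V$ on this interval. Then $V+(X-1)^2e$ is SOS. We have the identity
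\begin{align*}
\ell_a={}&W\,(\ell_a+Ca\Lambda^N\rho)+\big(V+(X-1)^2e\big)(D_0\ell_a-\rho)\\
&+(V-Ca\Lambda^NW)\,\rho-(X-1)^2e\,(D_0\ell_a-\rho).
\end{align*}
The first two terms are $\succeq_{\lambda+\eta}0$. By \eqref{dom}, $D_0\ell_a-\rho\preceq C''\Lambda^{N'}$ for some $C'',N'$, and clearly $(X-1)^2\preceq a^{-m}\rho$. Therefore
\[
\ell_a\succeq_{\lambda+\eta}\big(V-Ca\Lambda^NW-C''a^{-m}\Lambda^{N'}e\big)\rho .
\]
The factor in parentheses is a polynomial in $x$ of degree at most $(\eta+o(1))/a$. By \eqref{VW} and \eqref{pad}, it is nonnegative on $|x|\le3/2$ for small $a$. Since $9/4-x^2\in\cM(S)$ and $\rho$ is SOS, we get $\ell_a\succeq_{\lambda+\eta}0$. Letting $\lambda\to\tau_m\alpha$ and $\eta\to0$ proves the proposition, and with it Theorem~\ref{th:main}.
\end{proof}

\section{Discussions and further remarks}

We have found the asymptotic order of finite convergence for the saturated, non-stable example proposed in \cite{hlm}. We close with some consequences and limits of the result.

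\paragraph{Bit size and conditioning}
For $a=2^{-k}$, POP \eqref{pop} and its solution have bit size $O(k)$, while the order of finite convergence is $\Theta(2^k)$. The inactive constraint $y\ge0$ has slack $a^3$ at the minimizer, and the second order condition has a margin of order $a$. The condition number $\kappa_{\rm BHC}$ of \cite{bk26} is therefore $\Theta(a^{-3})$, and Corollary~\ref{cor} gives the order $\Theta(\kappa_{\rm BHC}^{1/3})$. This proves \cite[Conjecture 3]{bk26} for this one family, with an optimal exponent. The exponent $1/3$ is among those suggested by the experiments in that paper.

\paragraph{Influence of the description}
In \cite{hlm} and \cite{st96}, a better description of the feasible interval removes the slow behavior. Here it cannot be removed, and the four constraints of \eqref{pop} are already asymptotically optimal. Adding their products, or any finite set of valid inequalities, changes the order only by $o(\varepsilon^{-1/2})$. The shape of the set far from the minimizer does matter, through the factor $\alpha$.

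\paragraph{Extension to more variables}
Suppose that a convex body in $\R^n$ has a planar section that meets its interior and satisfies (A). Each $\ell_a$ extends to an affine function nonnegative on the body \cite[Lemma 3.4]{nps}, and certificates restrict to the plane. The lower bound of Theorem~\ref{th:main} thus holds for these extensions and for every description of the body.

\paragraph{Open questions}
We do not know $\tau_m$ in closed form, even for $m=3$. Our analysis also leaves out non-exposed points at which the adjacent curve is singular.

\end{document}
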